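# Secure Integrated Sensing and Communication: The Optimal Eavesdropper Exponent and State Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter with secure output feedback sends a confidential message and identifies a fixed channel state, while an eavesdropper tries to learn both. Guo and Bloch proposed an inner bound on the triples formed by the secrecy rate $R$, the transmitter's detection exponent $E_1$, and the eavesdropper's exponent $E_2$. We give matching achievability and converse results for finite channels, allowing private randomization and arbitrary stopping rules. A triple is achievable exactly when $E_2\ge\kappa E_1$ and $R$ is at most the input-constrained feedback secrecy capacity of every state. The constant $\kappa$ is given by finite-dimensional convex programs, and the whole region is single-letter when one output is a physically degraded version of the other. We also show that the earlier bound on $E_2$ fails for some channels. We then require that the law of the eavesdropper's observation be asymptotically the same in all states. Under this stronger requirement we determine the region for physically degraded eavesdroppers, and for cascades of binary symmetric channels in which the eavesdropper is the stronger receiver.

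**Index Terms**—Integrated sensing and communication (ISAC), wiretap channel with feedback, detection exponent, state masking

## I. Introduction

A signal that carries data and probes the environment can disclose both to a third party. Information-theoretic work on this problem, surveyed in [2], has treated message secrecy with i.i.d. states [3] and joint protection of a message and a state known in advance [4]. For a fixed unknown state, sequential communication and sensing without an adversary was studied in [5]. Chang and Bloch [6] introduced and bounded the ratio between an eavesdropper's and a decision maker's exponents in a problem without messages.

The closest work is that of Guo and Bloch [1], whose model we adopt. Their main theorem is an inner bound in which feedback keys are divided between encrypting the message and hiding the codebook. It suggests that sensing privacy costs secrecy rate, and it has no converse.

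We show that whether such a cost exists depends on how privacy is measured. An error exponent is governed by rare events, which the transmitter can arrange without disturbing communication. Total variation is governed by typical behavior, and masking the state in this sense can reduce the rate. Even then, the codebook need not be hidden: it only has to look the same in every state. Our contributions, for finite channels and unrestricted stopping rules, are as follows.

1. We determine the least eavesdropper exponent at every feasible $(R,E_1)$. We reduce the rest of the region exactly to the known-state wiretap channel with feedback, and obtain a single-letter region under physical degradation in either direction (Theorem 2).
2. Under state masking, we give inner and outer bounds that meet for physically degraded eavesdroppers (Theorem 3). A sharper converse shows that our scheme is also optimal for binary symmetric cascades with a stronger eavesdropper (Theorem 4).
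3. In the example of [1] with independent noises, we attain the optimal rate $0.390$ while masking the state. The bound of [1] gives less than $0.285$ under the weaker requirement $E_2=0$.

We do not solve the general wiretap channel with feedback [7], [8]. Extracting keys from feedback block by block is due to Ahlswede and Cai [7], and was combined with superposition coding in [3]. Our closing test follows the two-stage idea of Lalitha and Javidi [11]. Masking a fixed state was studied, without feedback, in [9], [10].

## II. Notation

Logarithms are binary. We write $h$ for binary entropy, $p*q=p(1-q)+q(1-p)$, $\mathbb V$ for total variation distance, $P_{x^n}$ for the type of $x^n$, and $P\circ W$ for the output law of channel $W$ with input law $P$. For a finite nonnegative measure $\mu$ on input-output pairs, not necessarily of unit mass, let
$$\mathbb D(\mu\|W)=\sum_{x,o}\mu(x,o)\log\frac{\mu(o|x)}{W(o|x)} .$$
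This quantity is homogeneous of degree one in $\mu$. Superscripts on measures denote marginals. The symbol $\lesssim$ denotes inequality up to terms that vanish as $n\to\infty$ and then $\delta\to0$. For laws on a finite set $\mathcal A$ we use
$$|H(P)-H(Q)|\le \mathbb V(P,Q)\log|\mathcal A|+h(\mathbb V(P,Q)).\tag{1}$$

## III. System Model and Main Results

A fixed unknown state $s\in\mathcal S$, with $|\mathcal S|=\Theta\ge2$, selects a memoryless channel $W_s(y,z|x)$. The receiver (Rx) observes $Y$, which is fed back securely to the transmitter (Tx) with unit delay. The eavesdropper (Eve) observes $Z$. These outputs are called $Y_1$ and $Y_2$ in [1]. Throughout, we make the assumptions of [1]:

1. All alphabets are finite, the channels and the policy are public, and the prior on $\mathcal S$ is uniform.
2. For all $s\ne s'$ and all $x$, the divergence $d_{ss'}(x)=\mathbb D(W_s^Y(\cdot|x)\|W_{s'}^Y(\cdot|x))$ is positive and finite, and likewise for $Z$.

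Put
$$D_s(P)=\min_{s'\ne s}\sum_xP(x)d_{ss'}(x).$$
This function is concave and nonnegative.

The message $M$ is a uniform bit string. Tx chooses its inputs and an almost surely finite stopping time $\tau\ge1$ causally, using $M$, the feedback, and private randomness. No key is shared beforehand. Rx decodes from $Y^\tau$, and Eve observes $Z^\tau$, including its length.

The policy in [1] stops by a likelihood-ratio threshold. We admit every stopping rule, and our policies use this freedom. Surplus message bits can always be treated as private randomness, so a message of fixed length, at most $nR+1$ bits, also covers the bit stream of [1].

Let $\psi_1(X^\tau,Y^\tau)$ and $\psi_2(Z^\tau)$ be the maximum likelihood (ML) state estimates, with ties broken in a fixed order. Define
$$P_c=\max_{s,m}\mathbb P_s(\hat M\ne m\mid m),\quad P_{d_1}=\max_{s,m}\mathbb P_s(\psi_1\ne s\mid m),\quad P_{d_2}=\max_s\mathbb P_s(\psi_2\ne s).$$

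**Definition 1.** A triple $(R,E_1,E_2)\in\mathbb R_+^3$ is *achievable* if, for every $\delta>0$ and all large $n$, some policy with at least $n(R-\delta)$ message bits satisfies
$$P_c\le\delta,\quad \max_s I_s(M;Z^\tau)\le\delta,\quad \max_{s,m}\mathbb P_s(\tau>n\mid m)\le\delta,\quad P_{d_1}\le2^{-n(E_1-\delta)},\tag{2}$$
and $P_{d_2}\ge2^{-n(E_2+\delta)}$. A pair $(R,E_1)$ is *achievable with state masking* if the same holds with the condition on $P_{d_2}$ replaced by
$$\max_{s,s'}\mathbb V\big(\mathbb P_s^{Z^\tau},\mathbb P_{s'}^{Z^\tau}\big)\le\delta.\tag{3}$$

Under (3), Eve guesses the state correctly with probability at most $1/\Theta+\delta$. In particular, $E_2=0$ is achieved.

Two quantities describe the region. The first, $C_s(E)$, is the secrecy capacity of the *known* channel $W_s$ with feedback under an input constraint. It is the largest $R\ge0$ such that, for every $\delta>0$ and all large $n$, some length-$n$ feedback code has at least $n(R-\delta)$ message bits, maximal error at most $\delta$, leakage $I(M;Z^n)\le\delta$, and
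$$\mathbb P_s\big(D_s(P_{X^n})<E-\delta\mid m\big)\le\delta\quad\text{for all }m.\tag{4}$$
We set $C_s(E)=-\infty$ if $E>\max_PD_s(P)$.

For the second, take states $a\ne b$. Call two finite nonnegative measures $\mu_a,\mu_b$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ *matched* if $\mu_a^Z=\mu_b^Z$ and each $\mu_i$ vanishes wherever $W_i$ does. Put
$$c_i=\mathbb D(\mu_i\|W_i),\qquad e_i=\min_{s'\ne i}\mathbb D(\mu_i^{XY}\|W_{s'}^Y),$$
$$\Phi_E(\mu_a,\mu_b)=\max_{i\in\{a,b\}}\big\{c_i+[E-e_i]^+\big\},\qquad \kappa=\min_{a\ne b}\ \inf_{\text{matched}}\Phi_1(\mu_a,\mu_b).\tag{5}$$
The zero measures give $\kappa\le1$. By homogeneity, replacing $\Phi_1$ by $\Phi_E$ gives the value $\kappa E$ for every $E\ge0$. Each infimum is a convex program, because $c_i$ is convex and so is
$$c_i-\mathbb D(\mu_i^{XY}\|W_{s'}^Y)=\sum\mu_i\log\frac{\mu_i(z|x,y)}{W_i(z|x,y)}-\sum\mu_i\log\frac{W_i^Y(y|x)}{W_{s'}^Y(y|x)}.\tag{6}$$

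**Theorem 2.** *A triple $(R,E_1,E_2)\in\mathbb R_+^3$ is achievable if and only if*
$$R\le\min_sC_s(E_1)\qquad\text{and}\qquad E_2\ge\kappa E_1.\tag{7}$$
*Here $\kappa=0$ if and only if $P_a\circ W_a^Z=P_b\circ W_b^Z$ for some $a\ne b$ and some input laws $P_a,P_b$. Moreover,*
$$C_s(E)\ge\sup\min\big\{I_s(V;Y),\ [I_s(V;Y)-I_s(V;Z)]^++H_s(Y|V,Z)\big\},\tag{8}$$
$$C_s(E)\le\max\min\big\{I_s(X;Y),\ H_s(Y|Z)\big\},\tag{9}$$
*where $V-X-(Y,Z)$ and $D_s(P_X)\ge E$. Equality holds in (9) if $X-Y-Z$ or $X-Z-Y$ is a Markov chain under $W_s$.*

Bounds (8) and (9) are those of [7] with an input constraint added. With $V=X$, (8) is at least the rate in [1, Theorem 2] for every time-sharing parameter. Thus every pair $(R,E_1)$ of [1] is attained together with the smallest possible $E_2$, and no soft-covering condition is needed.

The exponent $E_2$ stated in [1] is not always achievable. Take two states, $Z=Y$, and output laws that do not depend on the input. Then [1, Theorem 2] allows $E_1$ to be the smaller of the two divergences and $E_2$ to be the Chernoff information, which is strictly less. But Eve can compute $\psi_1$ herself, so $E_2\ge E_1$. The gap lies between (14) and (15) of [1], where the conditioning on $\tau=n$ is dropped. Formula (7) supplies the correct bound.

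The exponent $\kappa E_1$ is attained by a mode of operation used with probability $1/n$. Such a mode has no effect on (3), to which we now turn.

**Theorem 3.** *State masking is impossible unless some input law $P_0$ makes $P_0\circ W_s^Z$ independent of $s$. Suppose such a law exists.*

*(a) A pair $(R,E_1)$ is achievable with state masking if there are finite-alphabet laws $P_UP_{V|U,s}P_{X|V,s}W_s$, under which $(U,Z)$ has the same law in every state, and rates $r,r_s\ge0$ such that, for all $s$,*
$$r_s\le I_s(V;Y|U),\qquad R\le r+r_s\le I_s(V;Y),\tag{10}$$
$$R\le r_s+H_s(Y|V,Z)-I_s(V;Z|U),\qquad E_1\le D_s(P_{X,s}).\tag{11}$$

*(b) If $(R,E_1)$ is achievable with state masking, there are laws $P_{X,s}$, with $P_{X,s}\circ W_s^Z$ independent of $s$, such that, for all $s$,*
$$R\le\min\{I_s(X;Y),H_s(Y|Z)\},\qquad E_1\le D_s(P_{X,s}).$$

*(c) The bounds coincide if $X-Y-Z$ is a Markov chain in every state.*

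A constant $U$ with $V=X$ gives the resolvability rate of [1]. In general, $U$ describes a codebook shared by all states, which Eve is allowed to decode. Only $I_s(V;Z|U)$, rather than $I_s(X;Z)$, is spent on masking. This saving is optimal for the following class.

**Theorem 4.** *Suppose that in state $s$, $Z$ is obtained from $X$ through a binary symmetric channel $\mathrm{BSC}(p_s)$, and $Y$ is obtained from $Z$ through an independent $\mathrm{BSC}(q_s)$, with $p_s,q_s\in(0,\frac12)$. Let $\bar p=\max_sp_s$. Then $(R,E_1)$ is achievable with state masking if and only if*
$$E_1\le\min_{s\ne s'}\mathbb D\big(\mathrm{Bern}(p_s*q_s)\,\|\,\mathrm{Bern}(p_{s'}*q_{s'})\big)$$
*and*
$$R\le\min_s\max_{p_s\le\alpha\le\bar p}\min\Big\{h(q_s),\ 1-h(\alpha*q_s),\ \frac{1-h(\alpha*q_s)+h(q_s)+h(\alpha)-h(\bar p)}2\Big\}.\tag{12}$$

## IV. Numerical Examples

Consider the BSCs of [1, Table I], with independent noises at Rx and Eve.

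| State | Crossover at Rx | Crossover at Eve |
|---|---|---|
| 0 | 0.10 | 0.06 |
| 1 | 0.15 | 0.03 |

By Theorem 2, every policy has $R\le1-h(0.15)\approx0.390$ and $E_1\le\mathbb D(\mathrm{Bern}(0.1)\|\mathrm{Bern}(0.15))\approx0.0157$. Both limits are attained simultaneously with state masking.

To see this, take $U$ uniform and $V=X$. In state 0 let $X=U$. In state 1 add independent noise to $U$ so that $U\to Z$ is a $\mathrm{BSC}(0.06)$. With $r=R=1-h(0.15)$ and $r_s=0$, condition (10) holds. The rate bounds in (11) are
$$h(0.1)\approx0.469\qquad\text{and}\qquad h(0.15)-h(0.06)+h(0.03)\approx0.477,$$
and both exceed $R$.

At $E_2=0$, the rate in [1, Theorem 2] is at most
$$\max_{P_X}\min\{I_1(X;Y),\ I_1(X;Y)-I_1(X;Z)+h(0.15)\}.$$
For $P_X(1)\in[0,\frac12]$, the first term increases and the second decreases. Both are below $0.285$ at $P_X(1)=0.23$, so the maximum is below $0.285$.

Masking is not always free. For the cascade with $(p_0,q_0)=(0.1,0.07)$ and $(p_1,q_1)=(0.01,0.13)$, Theorem 2 gives the optimal rate $h(0.07)\approx0.366$ at $E_2=0$. Under masking, Theorem 4 gives approximately $0.357$.

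## V. Proof of Theorem 2

We use two elementary facts. First, let
$$\beta=\max_{s\ne s',\,x}\sum_y\sqrt{W_s^Y(y|x)W_{s'}^Y(y|x)}<1.$$
By the Bhattacharyya bound, ML estimation from $t$ known, nonadaptive inputs errs with probability at most $\Theta\beta^t$.

Second, for each message, $\psi_1$ minimizes the error averaged over states, since the policy contributes the same factor to every likelihood. We may therefore analyze any decision rule for Tx and replace it by $\psi_1$ at the cost of a factor $\Theta$.

### A. Policy Description

Fix a triple satisfying (7), a small $\delta>0$, and an input $x_0$. Let $N=\lfloor\sqrt n\rfloor$, and choose a positive integer $g$ with $\beta^g\le2^{-E_1}$. The *fallback* sends $x_0$ another $gn$ times and decides from these samples. Its error is at most $\Theta2^{-nE_1}$.

Matched pairs form a rational polyhedral cone on which $\Phi_{E_1}$ is continuous. The cone is nontrivial because $W_a^Z$ and $W_b^Z$ have the same support. Hence we may fix $a\ne b$ and a nonzero rational matched pair with $\Phi_{E_1}\le\kappa E_1+\delta$. Let $n'\ge n$ be the least integer for which $n'\mu_a$ and $n'\mu_b$ are integer valued, and let $\ell$ be their common mass. Then $n'=n+O(1)$.

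*1) Encoding:* Tx privately chooses one of two modes.

In the *regular mode*, of probability $1-1/n$, Tx sends $x_0$ for $N$ uses. From these outputs, Tx and Rx compute the same estimate $\hat s$. They then run a length-$(n-N)$ code for $W_{\hat s}$ from the definition of $C_{\hat s}(E_1)$, with rate $R$ and tolerance $\delta/2$. All $\Theta$ codes carry the same number of bits.

In the *decoy mode*, of probability $1/n$, Tx ignores the message. It picks $i\in\{a,b\}$ by a fair coin and sends a uniformly random sequence of length $\ell$ with letter counts $n'\mu_i^X$.

*2) Stopping rule and decoding:* Let
$$L_{ss'}(t)=\sum_{j\le t}\log\frac{W_s^Y(Y_j|X_j)}{W_{s'}^Y(Y_j|X_j)}.$$
The regular mode ends with the *closing test*. If some $s$ has $L_{ss'}(n)\ge n(E_1-2\delta)$ for all $s'\ne s$, Tx stops and declares the first such $s$. Otherwise it runs the fallback.

In the decoy mode, if $(X^\ell,Y^\ell)$ has counts $n'\mu_i^{XY}$, Tx stops and declares $i$ with probability $2^{-n[E_1-e_i]^+}$. In all other cases it runs the fallback.

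Rx decodes as in the regular mode, and guesses if $\tau<n$.

### B. Policy Analysis

**Lemma 5.** *Suppose a length-$n$ scheme satisfies (4) with $E=E_1$ in every state, where $\delta\le1/4$. For large $n$, appending the closing test gives $\mathbb P_s(\tau>n\mid m)\le2\delta$ and detection error at most $2\Theta2^{-n(E_1-2\delta)}$. It increases the leakage by at most $h(2\delta)$.*

*Proof:* Appendix A. ∎

*1) Secrecy and reliability:* In the regular mode, $\hat s\ne s$ has probability at most $\Theta\beta^N$. The first $n$ symbols therefore satisfy (4) and give decoding error at most $\delta$. Since $\hat s$ is independent of $M$,
$$I_s(M;Z^n)\le I_s(M;Z^n|\hat s)\le\delta/2+\Theta\beta^N(nR+1).$$
Now apply Lemma 5. The decoy adds at most $1/n$ to the probabilities of decoding error and of $\tau>n$. Conditioning on the mode, which is independent of $M$, shows that it adds nothing to the leakage bound.

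*2) Transmitter's exponent:* We use the standard bounds on conditional type classes [13, Ch. 2]. In a state $s'\ne i$, the counts $n'\mu_i^{XY}$ occur with probability at most $2^{-n'\mathbb D(\mu_i^{XY}\|W_{s'}^Y)}\le2^{-ne_i}$. The decoy thus stops wrongly at time $\ell$ with probability at most $2^{-nE_1}$. With Lemma 5 and the fallback bound, $P_{d_1}\le2^{-n(E_1-3\delta)}$ for large $n$.

*3) Eavesdropper's exponent:* Define the overlap
$$\omega_{ab}=\sum_{\mathbf z}\min\{\mathbb P_a(Z^\tau=\mathbf z),\mathbb P_b(Z^\tau=\mathbf z)\},$$
where $\mathbf z$ ranges over strings of all lengths. Any test between $a$ and $b$ has total error at least $\omega_{ab}$. Also, ML chooses $b$ in state $a$ with probability at most $\omega_{ab}$. Hence
$$\tfrac12\max_{a\ne b}\omega_{ab}\le P_{d_2}\le\Theta\max_{a\ne b}\omega_{ab}.\tag{13}$$

Suppose the state is $i\in\{a,b\}$ and the decoy picks $i$. The triple $(X^\ell,Y^\ell,Z^\ell)$ has counts $n'\mu_i$ with probability at least $(\ell+1)^{-|\mathcal X||\mathcal Y||\mathcal Z|}2^{-n'c_i}$. Given this event, permutation symmetry makes $Z^\ell$ uniform on the strings with counts $n'\mu_i^Z$. This set is the same for $i=a$ and $i=b$. Therefore
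$$\omega_{ab}\ge\frac1{2n}(\ell+1)^{-|\mathcal X||\mathcal Y||\mathcal Z|}\,2^{-n'(\kappa E_1+\delta)}.$$
Since $\delta$ is arbitrary, (13) completes the proof of achievability.

### C. Converse

The first lemma holds at every blocklength and needs no constraint on delay or communication.

**Lemma 6.** *Every policy with $P_{d_1}\le\varepsilon$, where $0<\varepsilon\le1/2$, satisfies*
$$P_{d_2}\le8\Theta\,\varepsilon^{\kappa}\log(1/\varepsilon).$$

*Proof:* Appendix B. ∎

For $E_1>0$, taking $\varepsilon=2^{-n(E_1-\delta)}$ gives $E_2\ge\kappa E_1$. For $E_1=0$ there is nothing to prove.

**Lemma 7.** *Cut a policy satisfying (2) at time $n$. If it stops earlier, fill the remaining uses with i.i.d. inputs from a fixed law. Let $T=\min(\tau,n+1)$. For large $n$ and every state $s$:*

1. *$I_s(M;Z^n,T)\le\delta$;*
2. *$M$ can be decoded from $(Y^n,T)$ with maximal error at most $2\delta$;*
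3. *$\mathbb P_s(D_s(P_{X^n})<E_1-3\delta\mid m)\le2\delta$ for all $m$.*

*Proof:* Appendix C. ∎

If $W_s^Y$ has positive capacity, append about $\sqrt n$ uses to convey $T$ with vanishing error. These inputs depend only on $T$, so the leakage remains at most $\delta$. The resulting fixed-length codes show that $R\le C_s(E_1)$.

If the capacity is zero, $Y^n$ is independent of $M$. Fano's inequality and $H(T)\le\log(n+1)$ give $R=0$, while part 3 gives $C_s(E_1)\ge0$. This proves (7).

### D. Single-Letter Statements

Consider a code from the definition of $C_s(E_1)$, or a process from Lemma 7. Fano's inequality gives $H(M|Y^n)/n\lesssim0$. Together with secrecy, this yields
$$R\lesssim\tfrac1nI(M;Y^n)\le\tfrac1n\sum_tI(X_t;Y_t),\tag{14}$$
$$R\lesssim\tfrac1nH(M|Z^n)\lesssim\tfrac1nH(Y^n|Z^n)\le\tfrac1n\sum_tH(Y_t|Z_t).\tag{15}$$
The functions $I_s(X;Y)$, $H_s(Y|Z)$ and $D_s$ are concave and continuous in the input law. A limit point of the time-averaged input laws therefore proves (9).

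Bound (8) is proved at the end of Section VI-B. With $V=X$, its second term equals $H_s(Y|Z)$ under either Markov chain.

If $P_a\circ W_a^Z=P_b\circ W_b^Z$, take $\mu_i=tP_iW_i$ with $t$ large. Then $c_i=0$ and $e_i\ge1$, so $\kappa=0$. If no such laws exist, compactness gives constants $c,e>0$ such that $\max_ic_i\ge c$ and $e_i\le e$ for all matched pairs of unit mass. Hence $\kappa\ge\inf_{t\ge0}\max\{tc,1-te\}>0$. ∎

## VI. Proofs of Theorems 3 and 4

### A. Policy Description

Fix laws and rates satisfying (10) and (11), and suppose first that $R>0$. These conditions imply
$$R\le I_s(V;Y|U,Z)+H_s(Y|U,V,Z)\le H_s(Y|Z),\tag{16}$$
so $H_s(Y|Z)>0$ in every state.

For $0<\epsilon<R/3$, replace $(R,r,r_s)$ by $(R-3\epsilon,[r-\epsilon]^+,[r_s-\epsilon]^+)$. The sum $r+r_s$ drops by between $\epsilon$ and $2\epsilon$. We may thus assume that all rate inequalities in (10) and (11) are strict, except possibly the first when $r_s=0$.

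Let $N=\lfloor\sqrt n\rfloor$ and $k=\log|\mathcal Z|+1$. A *key* is a string of $\lceil NR\rceil+\lceil Nk\rceil$ bits. The next lemma provides a block code that renews the key it consumes.

**Lemma 8.** *For every $\delta>0$ there is $c>0$ with the following property. For all large $N$, there are a law $Q_N$ on $\mathcal Z^N$ and, for each $s$, a length-$N$ code that takes $\lceil NR\rceil$ message bits and a key $K$ and produces a new key $K^+$ at Tx. In state $s$, for every message and uniform $K$:*

1. *Rx, knowing $K$, recovers the message and $K^+$ except with probability $2^{-cN}$;*
2. *$\mathbb V(P_{Z^NK^+},Q_N\times\mathrm{Unif})\le2^{-cN}$;*
3. *$D_s(P_{X^N})\ge E_1-\delta/2$ except with probability $2^{-cN}$.*

*The law $Q_N$ depends on neither the state nor the message.*

*Proof:* Appendix D. ∎

*1) Encoding:* A public pilot would reveal the state to Eve. The terminals therefore proceed in four phases.

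- **Phase 1.** Tx sends $N$ private i.i.d. symbols from $P_0$ and computes an estimate $\hat s$.
- **Phase 2.** Tx sends $\Lambda N$ private i.i.d. symbols from $P_{X,\hat s}$. Both terminals apply a public hash function to the outputs $Y^{\Lambda N}$. This gives a seed $K_0$ of $\lceil N(\log|\mathcal X|+1)\rceil$ bits and a key $K_1$. The constant integer $\Lambda$ satisfies $\Lambda\min_sH_s(Y|Z)>R+k+\log|\mathcal X|+1$.
- **Phase 3.** Tx sends a pilot $x^N(K_0)$, from which Rx estimates the state. By rounding probabilities, we choose this map so that a uniform seed gives a law within $2^{-N}$ of $P_0^{\otimes N}$.
- **Phase 4.** Tx sends $B=\lfloor n/N\rfloor-\Lambda-2$ blocks with the code of Lemma 8 for $\hat s$. The first block uses $K_1$, and each later block uses the key produced by its predecessor. The remaining symbols, fewer than $N$, are i.i.d. $P_0$.

*2) Stopping rule and decoding:* Tx applies the closing test at time $n$. Rx decodes the blocks in order, using its own state estimate. The rate tends to $R$.

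### B. Policy Analysis

*1) Masking and secrecy:* Replacing both state estimates by the true state changes the law of the system by at most $2\Theta\beta^N$, so we make this replacement. Eve's observations in Phases 1 and 2 then have a law independent of $s$.

Apply the hashing bound (21) of Appendix D to Phase 2, with $Q$ equal to the law of $Z^{\Lambda N}$. By the choice of $\Lambda$ and Hoeffding's inequality, $(K_0,K_1)$ is exponentially close in $N$ to being uniform and independent of Eve's observations. Summing the bound over states shows that one hash function works for all of them.

Phase 3 uses only $K_0$. For a fixed message, each later block depends on the past only through its incoming key. Data processing and the triangle inequality show that each block adds at most $2^{-cN}$ to the distance from an ideal law, under which Eve's block has law $Q_N$ and the outgoing key is uniform and independent of all her observations. Thus there is one law $Q^*$ such that
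$$\mathbb V(P_{Z^n|m,s},Q^*)\le\nu\quad\text{for all }m,s,\qquad \nu=O(N2^{-c'N}),$$
for some $c'>0$. Every incoming key is also within $\nu$ of uniform. By (1),
$$I_s(M;Z^n)\le2\nu n\log|\mathcal Z|+2h(\nu)\to0 .$$

*2) Reliability and detection:* Rx holds the correct key until its first decoding error. Hence the decoding error is at most $B(\nu+2^{-cN})\to0$. The same union bound applies to part 3 of Lemma 8. Since $D_s$ is concave and nonnegative, and the blocks occupy a fraction $1-o(1)$ of the time, (4) holds.

Lemma 5 now gives the remaining conditions in (2), with tolerances that vanish with $\delta$. The closing test changes Eve's law by at most $2\delta$, so masking is preserved. If $R=0$, it suffices to run Phase 1, send i.i.d. symbols from $P_{X,\hat s}$, and apply the closing test. This proves Theorem 3(a).

*3) Known state:* If $s$ is known, omit Phases 1 and 3 and use arbitrary filler symbols. Neither $P_0$ nor a common law of $(U,Z)$ is then needed. Take either $U$ constant with $(r,r_s)=(0,I_s(V;Y))$, or $U=V$ with $(r,r_s)=(I_s(V;Y),0)$. The better of the two rates is (8).

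### C. Converse for Theorem 3

The law of $X_1$ does not depend on the state. Applying (3) to $Z_1$ and letting $\delta\to0$ shows, by compactness, that $P_0$ must exist.

Use $P_0$ as the filler law in Lemma 7. Then $Z^n$ is obtained from $Z^\tau$ by a random map that does not depend on the state. The laws of $Z^n$ in different states are therefore within $\delta$, and so are their time-averaged marginals. Taking limit points of the averaged input laws in (14), (15) and part 3 of Lemma 7 proves (b).

For (c), take $U$ constant, $V=X$, $r=0$ and $r_s=I_s(X;Y)$. Under $X-Y-Z$, the rate bound in (11) equals $H_s(Y|Z)$. ∎

### D. Proof of Theorem 4

The uniform law serves as $P_0$. Since $d_{ss'}(x)$ does not depend on $x$, the condition on $E_1$ is the one in Theorem 3. It remains to treat $R$.

*1) Achievability:* Let $R$ satisfy (12). Take $U$ uniform and $r=R$. For $\alpha\in[p_s,\bar p]$, choose BSCs $U\to V\to X$ so that $V\to Z$ is a $\mathrm{BSC}(\alpha)$ and $U\to Z$ is a $\mathrm{BSC}(\bar p)$. Then
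$$I_s(V;Y)=1-h(\alpha*q_s),\qquad I_s(V;Y|U)=h(\bar p*q_s)-h(\alpha*q_s),$$
$$H_s(Y|V,Z)=h(q_s),\qquad I_s(V;Z|U)=h(\bar p)-h(\alpha).$$
If $R\le1-h(\bar p*q_s)$, take $\alpha=\bar p$ and $r_s=0$. Then (10) holds, and (11) follows from $R\le h(q_s)$.

Otherwise take the maximizing $\alpha$ in (12) and $r_s=1-h(\alpha*q_s)-R$. Then $0\le r_s\le I_s(V;Y|U)$, so (10) holds. The rate bound in (11) is exactly the third bound in (12).

*2) Converse:* Use the length-$n$ process of Section VI-C. Put $V_t=(M,Y^{t-1},Z^{t-1})$, and define $\alpha_s\in[p_s,\frac12]$ and $\theta_s$ by
$$h(\alpha_s)=\tfrac1n\sum_tH_s(Z_t|V_t),\qquad\theta_s=\tfrac1nH_s(Z^n).$$
Mrs. Gerber's lemma [14] states that a bit with conditional entropy $h(\alpha)$, passed through an independent $\mathrm{BSC}(q)$, has conditional entropy at least $h(\alpha*q)$. Applied at a uniformly random time, it gives $\frac1n\sum_tH_s(Y_t|V_t)\ge h(\alpha_s*q_s)$. Since $I(M;Y^n)\le\sum_t[1-H(Y_t|V_t)]$, (14) and (15) yield
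$$R\lesssim1-h(\alpha_s*q_s),\qquad R\lesssim h(q_s).\tag{17}$$

Reliability bounds Eve's entropy from below. Given $Z_t$, the output $Y_t$ is independent of $V_t$, so
$$I(M;Y^n)\le I(M;Y^n,Z^n)=\sum_tI(M;Z_t|Y^{t-1},Z^{t-1})\le H(Z^n)-\sum_tH(Z_t|V_t).$$
Hence
$$R+h(\alpha_s)\lesssim\theta_s.\tag{18}$$

Secrecy bounds the same entropy from above. We have
$$H(Y^n|Z^n)=H(Y^n)+H(Z^n|Y^n)-n\theta_s,$$
$$H(Z^n|Y^n)\le H(M|Y^n)+\sum_tH(Z_t|V_t,Y_t),$$
$$H(Z_t|V_t,Y_t)=H(Z_t|V_t)+h(q_s)-H(Y_t|V_t).$$
With (15), these give
$$R\lesssim1+h(\alpha_s)+h(q_s)-h(\alpha_s*q_s)-\theta_s.\tag{19}$$

Let $n\to\infty$ and $\delta\to0$ along a sequence on which all $\alpha_s$ and $\theta_s$ converge. By masking and (1), the $\theta_s$ have a common limit $\theta$. In a state with $p_s=\bar p$, (18) gives $\theta\ge R+h(\bar p)$. Substituting this into (19) gives the third bound in (12) at $\alpha=\alpha_s$, for every $s$. The first two bounds are (17).

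If $\alpha_s>\bar p$, use $\alpha=\bar p$ instead. Both inequalities in (17) remain true, and the third bound is then their average. ∎

## References

[1] S. Guo and M. R. Bloch, "Secure integrated sensing and communication against communication and sensing eavesdropping," arXiv:2601.23216, 2026.

[2] T. Welling, O. Günlü, and A. Yener, "Secure integrated sensing and communication: Information theory offers insights," arXiv:2605.08106, 2026.

[3] O. Günlü, M. R. Bloch, R. F. Schaefer, and A. Yener, "Secure integrated sensing and communication," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, pp. 40–53, 2023.

[4] M. Ahmadipour, M. Wigger, and S. Shamai, "Integrated communication and receiver sensing with security constraints on message and state," in *Proc. IEEE ISIT*, 2023, pp. 2738–2743.

[5] M.-C. Chang, S.-Y. Wang, and M. R. Bloch, "Sequential joint communication and sensing of fixed channel states," in *Proc. IEEE ITW*, 2023, pp. 462–467.

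[6] M.-C. Chang and M. R. Bloch, "Evasive active hypothesis testing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 2, pp. 735–746, 2021.

[7] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*. Springer, 2006, pp. 258–275.

[8] B. Dai and Y. Luo, "An improved feedback coding scheme for the wire-tap channel," arXiv:1712.04981, 2017.

[9] S. Salehkalaibar, M. H. Yassaee, V. Y. F. Tan, and M. Ahmadipour, "State masking over a two-state compound channel," arXiv:2012.01706, 2020.

[10] L. Wang and G. W. Wornell, "Communication over discrete channels subject to state obfuscation," *IEEE Trans. Inf. Theory*, 2024.

[11] A. Lalitha and T. Javidi, "On error exponents of almost-fixed-length channel codes and hypothesis tests," arXiv:2012.00077, 2020.

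[12] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 752–772, 1993.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge Univ. Press, 2011.

[14] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, pp. 769–772, 1973.

[15] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 3796–3810, 2016.

## Appendix A: Proof of Lemma 5

Fix the message. In state $s$, the process $L_{ss'}(t)-\sum_{j\le t}d_{ss'}(X_j)$ is a martingale with bounded increments, by Assumption 2. Azuma's inequality and (4) show that $s$ passes the test with probability at least $1-\delta-o(1)$.

In state $s'$, the variable $2^{L_{ss'}(n)}$ has mean one. By Markov's inequality, a given wrong state $s$ passes with probability at most $2^{-n(E_1-2\delta)}$. A union bound and the error of the fallback give the detection bound.

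Finally, $Z^\tau$ is generated from $Z^n$ and the indicator of $\{\tau>n\}$ using noise independent of $M$. That indicator has entropy at most $h(2\delta)$. ∎

## Appendix B: Proof of Lemma 6

Choose $a\ne b$ maximizing $\omega_{ab}$, which we may assume positive. Choose $t_0$ so that strings of length at most $t_0$ contribute at least half of $\omega_{ab}$, and write their contribution as $2^{-A}$. On these strings define
$$Q(\mathbf z)=2^A\min\{\mathbb P_a(\mathbf z),\mathbb P_b(\mathbf z)\}.$$
For $i\in\{a,b\}$, define a law on stopped paths by
$$Q_i(\mathbf x,\mathbf y,\mathbf z)=Q(\mathbf z)\,\mathbb P_i(\mathbf x,\mathbf y|\mathbf z).$$
Then $Q_i\le2^A\mathbb P_i$ pointwise, so $\mathbb D(Q_i\|\mathbb P_i)\le A$.

Let $\mu_i(x,y,z)$ be the expected number of occurrences of $(x,y,z)$ in a path drawn from $Q_i$. Since $Q_a$ and $Q_b$ have the same $\mathbf z$-marginal, $\mu_a$ and $\mu_b$ are matched.

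Path probabilities factor as
$$\mathbb P_s(\mathbf x,\mathbf y,\mathbf z)=\pi(\mathbf x,\mathbf y)\prod_tW_s(y_t,z_t|x_t),$$
where $\pi$ describes the policy, averaged over the message and private randomness, and does not depend on $s$. Running the same policy over the channel $\mu_i(y,z|x)$ gives a measure $\mathbb P'$ on stopped paths of mass at most one. (Undefined rows of this channel are chosen arbitrarily.) Thus $\mathbb D(Q_i\|\mathbb P')\ge0$, and
$$A\ge\mathbb D(Q_i\|\mathbb P_i)=\mathbb D(Q_i\|\mathbb P')+c_i\ge c_i.$$

Similarly, $\prod_t\mu_i(z_t|x_t,y_t)$ is a conditional law of $\mathbf z$ given $(\mathbf x,\mathbf y)$. The chain rule and nonnegativity of divergence give
$$\mathbb D(Q_i\|\mathbb P_i)-\mathbb D(Q_i^{XY}\|\mathbb P_i^{XY})\ge\sum\mu_i\log\frac{\mu_i(z|x,y)}{W_i(z|x,y)}.$$
For $s'\ne i$, the factorization also gives
$$\mathbb D(Q_i^{XY}\|\mathbb P_{s'}^{XY})=\mathbb D(Q_i^{XY}\|\mathbb P_i^{XY})+\sum\mu_i\log\frac{W_i^Y(y|x)}{W_{s'}^Y(y|x)}.$$
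Combining these relations with (6), we obtain
$$A\ge c_i+\mathbb D(Q_i^{XY}\|\mathbb P_{s'}^{XY})-\mathbb D(\mu_i^{XY}\|W_{s'}^Y).\tag{20}$$

Let $\lambda=\log(1/\varepsilon)\ge1$. If $2^A\varepsilon\ge1/\lambda$, then $A\ge\lambda-\log\lambda$.

Otherwise $Q_i(\psi_1=i)\ge1-2^A\varepsilon>1-1/\lambda$, whereas $\mathbb P_{s'}(\psi_1=i)\le\varepsilon$. Data processing gives
$$\mathbb D(Q_i^{XY}\|\mathbb P_{s'}^{XY})\ge(1-1/\lambda)\lambda-1=\lambda-2.$$
By (20) and $A\ge c_i$, we get $A\ge c_i+[\lambda-2-e_i]^+$ for both values of $i$. Hence $A\ge\kappa(\lambda-2)$, by (5) if $\lambda\ge2$ and trivially otherwise.

Since $\kappa\le1$, both cases give $A\ge\kappa\lambda-2-\log\lambda$. By (13),
$$P_{d_2}\le2\Theta2^{-A}\le8\Theta\lambda\varepsilon^\kappa.\qquad∎$$

## Appendix C: Proof of Lemma 7

In each state, $(Z^n,T)$ is generated from $Z^\tau$ using noise independent of $M$. This proves part 1. If $T\le n$, Rx can run the original decoder, which proves part 2.

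Part 3 is trivial if $E_1\le3\delta$. Otherwise fix $m$ and let $\mathcal G=\{\tau\le n,\ \psi_1=s\}$. By (2), $\mathbb P_s(\mathcal G|m)\ge1-\delta-o(1)$. For $s'\ne s$, a change of measure gives
$$\mathbb P_s\big(\mathcal G,\ L_{ss'}(\tau)\le n(E_1-2\delta)\mid m\big)\le2^{n(E_1-2\delta)}\,\mathbb P_{s'}(\mathcal G|m)\le2^{-n\delta}.$$
Apply Azuma's inequality to the martingale of Appendix A stopped at $\min(\tau,n)$. Outside an event of probability $\delta+o(1)$, we obtain
$$\sum_{t\le\min(\tau,n)}d_{ss'}(X_t)\ge n(E_1-3\delta)\quad\text{for all }s'\ne s.$$
The filler symbols only increase these sums. ∎

## Appendix D: Proof of Lemma 8

We use the following form of the leftover hash lemma (see, e.g., [15]). For finite random variables $(A,Z)$, any law $Q$, any real $\gamma$, and a uniformly random function $f$ with $\ell$ output bits,
$$\mathbb E_f\,\mathbb V\big(P_{f(A)Z},\mathrm{Unif}\times P_Z\big)\le\mathbb P\big(P_{AZ}(A,Z)>2^{-\gamma}Q(Z)\big)+\tfrac12\,2^{(\ell-\gamma)/2}.\tag{21}$$
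To verify it, discard the exceptional event. For each $z$, a variance bound shows that the remaining expected $L^1$ distance is at most $\sqrt{2^{\ell-\gamma}Q(z)P_Z(z)}$. Then sum over $z$ using Cauchy–Schwarz.

*Construction.* Split $K=(K',K'')$ into $\lceil NR\rceil$ and $\lceil Nk\rceil$ bits. Let the indices $j_1$ and $j_2$ have $\lceil Nr\rceil$ and $\lceil Nr_s\rceil$ bits. Draw codewords $u^N(j_1)$ i.i.d. from $P_U$, once for all states. For each $s$, draw the codewords $v_s^N(j_1,j_2,k'')$ independently through $P_{V|U,s}$ from $u^N(j_1)$. Also draw a random function $f_s$ whose output is a key.

To send $m$, Tx forms $(J_1,J_2)$ by extending $m\oplus K'$ with private uniform bits. This is possible because $R<r+r_s$. It passes $v_s^N(J_1,J_2,K'')$ through $P_{X|V,s}$, transmits the result, and sets
$$K^+=f_s(J_1,J_2,K'',Y^N).$$
The triple $(J_1,J_2,K'')$ is uniform for every $m$, so none of the estimates below depends on $m$. All estimates are averaged over the codebooks and hash functions.

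*Decoding and input type.* Given $K''$, Rx looks for the unique $(j_1,j_2)$ whose two codewords are jointly typical with $Y^N$. The transmitted pair fails this test with exponentially small probability.

A competitor with $j_1\ne J_1$ passes with probability at most $2^{-N(I_s(V;Y)-\epsilon')}$. One with $j_1=J_1$ and $j_2\ne J_2$ passes with probability at most $2^{-N(I_s(V;Y|U)-\epsilon')}$. Here $\epsilon'>0$ can be made arbitrarily small. There are no competitors of the second kind if $r_s=0$. The strict form of (10) therefore makes the error exponentially small.

From $(J_1,J_2)$, $K$ and $Y^N$, Rx computes $m$ and $K^+$. Part 3 follows from Hoeffding's inequality, since $X^N$ is i.i.d. $P_{X,s}$ on average over codebooks.

*Eve's distribution.* Define
$$Q_N(z^N)=2^{-\lceil Nr\rceil}\sum_{j_1}P_{Z|U}^{\otimes N}\big(z^N|u^N(j_1)\big).$$
This law is the same for all states. Since the key is renewed, a crude form of soft covering [12] suffices. Given the $u$-codebook, $\mathbb P_s(z^N|J_1=j_1)$ is an average of at least $2^{Nk}$ i.i.d. variables in $[0,1]$, with mean $P_{Z|U}^{\otimes N}(z^N|u^N(j_1))$. Its variance is at most $2^{-Nk}$ times that mean. Cauchy–Schwarz gives
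$$\mathbb E\,\mathbb V(P_{Z^N},Q_N)\le\tfrac12\sqrt{|\mathcal Z|^N2^{-Nk}}\le2^{-N/2}.\tag{22}$$

*Key renewal.* Let $A=(J_1,J_2,K'',Y^N)$. Keeping only the term $j_1=J_1$ in $Q_N$ gives
$$\log\frac{Q_N(Z^N)}{P_{AZ^N}(A,Z^N)}\ge N(r_s+k)+\sum_{t=1}^N\log\frac{P_{Z|U}(Z_t|U_t)}{P_{YZ|V,s}(Y_t,Z_t|V_t)},$$
where $U^N$ and $V^N$ are the selected codewords. On average over codebooks, the summands are bounded and i.i.d., with mean
$$H_s(Y,Z|V)-H(Z|U)=H_s(Y|V,Z)-I_s(V;Z|U).$$
By the strict form of (11), there is $\zeta>0$ such that the left side exceeds $N(R+k+\zeta)$ except with exponentially small probability. The key has at most $N(R+k)+2$ bits. Thus (21), with $Q=Q_N$ and $\gamma=N(R+k+\zeta)$, combines with (22) to give part 2 on average.

Finally, sum the three error quantities over all states. The sum has exponentially small expectation, so one realization of the codebooks and hash functions satisfies all the bounds simultaneously. ∎
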